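# TIMETABLES AND RISE TIMES: A SMALL-GAIN PRINCIPLE THAT IS EXACT FOR MONOTONE SCALAR CASCADES UNDER DELAYED INHIBITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A timetable bounds from below the time that a signal needs to pass from one value to another. Using timetables in place of asymptotic amplitudes, we prove a Lyapunov-like small-gain theorem for bounded solutions of feedback loops of differential equations with arbitrary constant delays. Its hypothesis is strictly weaker than the one obtained from Sontag's Lyapunov estimate of Cauchy gains. For inhibitory loops of monotone scalar stages, including the MAPK model that motivated Cauchy gains, the hypothesis is both necessary and sufficient for global stability at all delays, and is equivalent to an open-loop test on rise times. Such a loop can be stable at all delays even though its static characteristic has an attracting orbit of period two.

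## 1 Introduction

Sontag [14] showed that bounded signals in a feedback loop converge if one passage around the loop contracts their asymptotic amplitude. His main theorem derives the required estimate, a *Cauchy gain*, from Lyapunov-like functions. The method was devised for inhibitory cascades with unknown constant delays.

An amplitude depends only on the values that a signal visits. A constant delay also preserves the time taken to move between them. Oscillations may die out because transitions become slower at each passage, even when the static characteristic enlarges amplitudes. This note builds that mechanism into the small-gain theorem, with three results.

- Theorem 1 is a Lyapunov-like convergence criterion for bounded solutions of loops of finite-dimensional systems with constant delays. It requires no monotonicity and contains the corresponding criterion of [14].
- Theorem 2 concerns inhibitory loops of scalar stages that satisfy the monotonicity assumptions of Section 3. For these, the new criterion holds *if and only if* the equilibrium is globally asymptotically stable for all constant delays.
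- Theorem 3 gives explicit conditions, in both directions, for linear stages with odd feedback. For a Hill nonlinearity with exponent tending to infinity, the true threshold on the feedback strength is twice the one given by the monotone small-gain theorem.

### 1.1 Timetables

A *signal* in a metric space $M$ is a uniformly continuous function $\omega:\mathbb R\to M$ with values in a compact set. Every sequence of translates of $\omega$ has a locally uniformly convergent subsequence. The limits form the *hull* $H(\omega)$, which is closed under translations and locally uniform limits.

**Definition 1.1** A *timetable* on $M$ is a lower semicontinuous function $\theta:M\times M\to[0,\infty]$. A function $\omega$, defined on an interval, *obeys* $\theta$ if
$$\theta(\omega(s),\omega(t))\le t-s\qquad\text{for all } s\le t .$$
□

Such a function takes its values in the closed set $D_\theta:=\{a\mid\theta(a,a)=0\}$. For compact $U\subseteq M$, let $\theta_U$ equal $0$ on $U\times U$ and $\infty$ elsewhere. Obeying $\theta_U$ means staying in $U$, so amplitude estimates correspond to timetables with only the values $0$ and $\infty$. If a signal obeys $\theta$, so does every member of its hull. In particular, constant delays preserve timetables.

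The small-gain principle is as follows. Suppose that one passage around a loop turns signals obeying $\theta$ into signals obeying $\theta'$. Then a signal that obeys $\theta$ and violates $\theta'$ cannot circulate in the loop. Section 2 expresses this through Lyapunov-like functions. Section 3 constructs these functions for scalar cascades, Section 4 proves that the resulting condition is exact, and Section 5 contains explicit tests.

The best general delay-independent criterion for these cascades that we know is the monotone small-gain theorem of Angeli and Sontag [1], developed further in [5]. It requires that the static characteristic have no orbit of period two. For scalar equations, comparison with an interval map goes back to [9, 12]. In the converse direction, periodic solutions are known when the equilibrium can be linearly destabilized [2, 8, 12], and a negative Schwarzian derivative leads to dichotomies [4, 11]. Angeli and Sontag [2, Section 6] left open whether failure of their condition produces periodic orbits for large delays. Section 5 shows that it need not, and Theorem 2 determines, for our class, when persistent oscillations occur.

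Several ideas used below come from elsewhere. Comparing the steepness of profiles, starting from a step, is a classical technique for reaction-diffusion fronts; see [3]. The separation of fronts of unequal speeds appears in [6]. Fronts in systems with long delays are studied in [7, 12], and phase-plane comparisons for delay equations in [10].

## 2 Loops of Differential Equations

Consider a system
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
with states in $\mathcal X\subseteq\mathbb R^m$, inputs and outputs in metric spaces $\mathcal U$ and $\mathcal Y$, and continuous $f$ and $h$. A *trajectory* is a pair $(\xi,\omega)$ on an interval, with $\omega$ continuous and $\dot\xi=f(\xi,\omega)$.

**Definition 2.1** Let $\theta$ be a timetable on $\mathcal U$. A continuous $V:\mathcal X\times D_\theta\to\mathbb R_{\ge0}$ is a *$\theta$-decrease function* if, at every $(x,u)$ outside $Z_V:=V^{-1}(0)$,
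$$DV(x,u):=\limsup\frac{V(x+\varepsilon v,u')-V(x,u)}{\varepsilon}<0 .$$
The upper limit is taken as $\varepsilon\downarrow0$, $v\to f(x,u)$ and $u'\to u$, subject to $x+\varepsilon v\in\mathcal X$, $u'\in D_\theta$ and $\theta(u,u')\le\varepsilon$.

The system *sends $\theta$ to* a timetable $\theta'$ on $\mathcal Y$ if there is a $\theta$-decrease function $V$ such that $h\circ\xi$ obeys $\theta'$ for every trajectory $(\xi,\omega)$ contained in $Z_V$. □

Unlike the functions in [14], $V$ may depend on the input. The timetable limits how fast the input can make it grow.

**Lemma 2.2** Suppose that (1) sends $\theta$ to $\theta'$. If $(\xi,\omega)$ is a trajectory, $\xi$ and $\omega$ are signals, and $\omega$ obeys $\theta$, then $h\circ\xi$ obeys $\theta'$.

*Proof.* Let $V$ be as in the definition. It suffices to show that $m:=\sup_tV(\xi(t),\omega(t))$, which is finite, is zero. A suitable limit of translates is a trajectory $(\xi^*,\omega^*)$, with $\omega^*$ obeying $\theta$, for which $g(t):=V(\xi^*(t),\omega^*(t))$ satisfies $g\le g(0)=m$. If $m>0$, the continuous function $g$ has negative upper right Dini derivative throughout a neighborhood of $0$. It is then strictly decreasing there, so $g(t)>m$ for small $t<0$, a contradiction. ∎

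Now connect $n$ such systems, with $\mathcal Y_i=\mathcal U_{i+1}$, $\mathcal U_{n+1}=\mathcal U_1$ and constant delays $\tau_i\ge0$:
$$\dot x_i=f_i(x_i,u_i),\qquad u_{i+1}(t)=h_i(x_i(t-\tau_i)),\qquad u_{n+1}=u_1 .\tag{2}$$
Initial histories are continuous. A solution is *bounded* if each $x_i$ stays in a compact subset of $\mathcal X_i$, and *complete* if it is bounded and solves (2) on all of $\mathbb R$. Along bounded solutions the derivatives $\dot x_i$ are bounded. Hence the components of a complete solution are signals, and translates of a bounded solution by times $t_j\to\infty$ have a subsequence converging to a complete solution.

The substitution
$$\tilde x_i(t)=x_i(t+\tau_1+\dots+\tau_{i-1})\tag{3}$$
leaves $u_1$ unchanged and replaces the delays by $(0,\dots,0,\tau)$, where $\tau:=\sum_i\tau_i$.

Call $c\in\mathcal U_1$ *steady* if some complete solution has $u_1\equiv c$. By (3), this notion does not depend on the delays. A *test signal* is a nonconstant signal $\omega$ in $\mathcal U_1$ such that every constant in $H(\omega)$ is steady. Our small-gain condition is:

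**(SG)** For each test signal $\omega$ there are timetables $\theta_1,\dots,\theta_{n+1}$ such that the $i$th system sends $\theta_i$ to $\theta_{i+1}$ for every $i$, and $\omega$ obeys $\theta_1$ but not $\theta_{n+1}$.

**Theorem 1** *Assume (SG). Then, for every choice of constant delays:*

1. *In every complete solution of (2), $u_1$ is constant.*
2. *In every bounded solution, the omega-limit set of $u_1$ is a connected set of steady values. Thus $u_1$ converges if the set of steady values is totally disconnected. If there is only one steady value, the limit is independent of the initial history and of the delays.*

*Proof.* Take a complete solution. Any constant in $H(u_1)$ is steady, as one sees by passing to a limit of translates of the whole solution. So if $u_1$ is not constant, it is a test signal. Take the timetables that (SG) provides for it. By Lemma 2.2 and translation invariance, $u_2$ obeys $\theta_2$, then $u_3$ obeys $\theta_3$, and finally $u_{n+1}=u_1$ obeys $\theta_{n+1}$. This contradiction proves part 1.

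For a bounded solution, each omega-limit point of $u_1$ is the value at time $0$ of the first input of a complete solution, and hence is steady. The omega-limit set of a continuous precompact function is connected. ∎

**Remark 2.3** Theorem 1 of [14] assumes, for each system and each compact input set $U$, a continuous proper function $V_U(x)\ge0$. Off its zero set $Z_U$, it must be continuously differentiable with $\nabla V_U\cdot f_i(x,u)<0$ for all $u\in U$. The Cauchy gain $\gamma_i\in\mathcal K_\infty$ comes from the bound $\operatorname{diam}h_i(Z_U)\le\gamma_i(\operatorname{diam}U)$. The small-gain condition is $\gamma(r)<r$ for $r>0$, where $\gamma=\gamma_n\circ\dots\circ\gamma_1$ and memoryless elements are absorbed into the $h_i$.

These hypotheses imply (SG). Indeed, $V(x,u):=V_U(x)$ is a $\theta_U$-decrease function, so the system sends $\theta_U$ to $\theta_{h_i(Z_U)}$. Start with $U$ equal to the closure of the range of a test signal. One passage yields a set of smaller diameter, in which the signal cannot stay. Starting instead with a set of two steady values, and using Lemma 2.2, shows that there is at most one.

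Thus Theorem 1 contains the conclusion of [14] for the loops (2). The statements of [14] about abstract behaviors and measurable open-loop inputs are not addressed here. □

## 3 Ramps and Scalar Cascades

From now on, the loop satisfies the following assumptions.

**(A1)** The sets $\mathcal U_1$ and $\mathcal X_i$ are nondegenerate compact intervals. For $i<n$, $\mathcal U_{i+1}=\mathcal X_i$ and $h_i$ is the identity. The map $h_n=\psi:\mathcal X_n\to\mathcal U_1$ is Lipschitz and strictly decreasing.

**(A2)** Each $f_i$ is Lipschitz, strictly decreasing in $x$, and nondecreasing in $u$. For each $u$, the function $f_i(\cdot,u)$ has a zero $k_i(u)\in\mathcal X_i$, and $k_i$ is strictly increasing.

These hold for the stages $f_i=-D_i(x)+uP_i(x)$ of [14, Section 5], with $D_i$ increasing and $P_i$ decreasing, under the feedback $\psi(x)=\mu/(1+\kappa x)$ with $\mu,\kappa>0$. In particular, they hold for the MAPK model of that paper.

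The intervals $\mathcal X_i$ are forward invariant and the $k_i$ are continuous. Put $K_i:=k_i\circ\dots\circ k_1$. The *characteristic* $k:=\psi\circ K_n$ is strictly decreasing and has a unique fixed point $\bar u$. The *open cascade* consists of the $n$ stages without delays, with input $u_1$ and output $y=\psi(x_n)$. We allow it piecewise continuous inputs and use three elementary facts.

- *Comparison.* Ordered inputs and ordered initial states give ordered states.
- *Settling.* If the input stays $\ge c$, then $\liminf_{t\to\infty}x_i(t)\ge K_i(c)$, uniformly over such inputs and all initial states. The analogous statement holds for inputs $\le c$. To see this, compare with the solution for the constant input $c$ that starts at the lowest, or highest, state. That solution is monotone and tends to the unique equilibrium.
- *Constant inputs.* Every solution of $\dot x=f_i(x,c)$ other than $k_i(c)$ leaves $\mathcal X_i$ in backward time. Hence $\bar u$ is the only steady value, and the only complete solution with constant $u_1$ is the equilibrium $x_i\equiv K_i(\bar u)$.

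A *rising ramp* with range $[p,q]$, $p<q$, is a nondecreasing function $w:\mathbb R\to[p,q]$ that equals $p$ for $t<0$, tends to $q$, and is of one of two kinds. Either it is the *step*, equal to $q$ for $t\ge0$, or it is continuous and is strictly increasing on $\{t\ge0\mid w(t)<q\}$. Its passage times
$$t_w(a):=\inf\{t\ge0\mid w(t)\ge a\}\in[0,\infty]$$
depend continuously on $a\in[p,q]$. Its *duration* is $t_w(q)$, and its timetable is
$$\theta_w(a,b):=\begin{cases}t_w(b)-t_w(a),&p\le a<b\le q,\\0,&p\le b\le a\le q,\\\infty,&\text{otherwise.}\end{cases}$$
Obeying $\theta_w$ means staying in $[p,q]$ and never rising faster than $w$. For the step, $\theta_w=\theta_{[p,q]}$.

*Falling ramps* and their timetables are defined by reversing the order of the values. Since (A1) and (A2) are invariant under changing the signs of all variables, we give proofs only for rising ramps.

The *response* of stage $i$ to $w$ is the solution $\xi_w$ of $\dot\xi=f_i(\xi,w)$ that equals $k_i(p)$ for $t\le0$.

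**Lemma 3.1** The response $\xi_w$ is a continuous rising ramp with range $[k_i(p),k_i(q)]$ and infinite duration, and $\dot\xi_w(t)>0$ for $t>0$.

*Proof.* Fix $t>0$ and let $c:=w(t)>p$. On $[0,t]$, the response is bounded above by the solution with constant input $c$ and initial state $k_i(p)<k_i(c)$. By uniqueness, that solution stays strictly below $k_i(c)$. Thus $\xi_w(t)<k_i(w(t))$, and so $\dot\xi_w(t)>0$. The limit of $\xi_w$ must be a zero of $f_i(\cdot,q)$. ∎

Write $Tw$ for the output of the open cascade obtained by taking these responses successively and applying $\psi$. It is a ramp of the opposite direction, with range $[k(q),k(p)]$ and infinite duration.

**Lemma 3.2** Stage $i$, with its state as output, sends $\theta_w$ to $\theta_{\xi_w}$. Consequently, the $n$ systems of the loop successively send $\theta_w$ to $\theta_{Tw}$.

*Proof.* Let $m(u):=\xi_w(t_w(u))$, with $\xi_w(\infty):=k_i(q)$. This is a continuous nondecreasing function on $[p,q]$, and $k_i(p)\le m(u)\le k_i(u)$ by comparison. Define
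$$V(x,u):=\max\{m(u)-x,\;x-k_i(q),\;0\}.$$
If $x>k_i(q)$, then $DV=f_i(x,u)<0$.

Suppose that $x<m(u)$. If $w$ is a step or $t_w(u)=\infty$, then $m(u')\le m(u)$ for every $u'$, so $DV\le-f_i(x,u)<0$. Otherwise let $t:=t_w(u)$, so that $w(t)=u$. The constraint $\theta_w(u,u')\le\varepsilon$ gives
$$m(u')\le\xi_w(t+\varepsilon)=m(u)+\varepsilon f_i(m(u),u)+o(\varepsilon).$$
Hence $DV\le f_i(m(u),u)-f_i(x,u)<0$. So $V$ is a $\theta_w$-decrease function.

Let $(\xi,\omega)$ be a trajectory in $Z_V$. Then $k_i(p)\le\xi\le k_i(q)$. Suppose that $\xi(s)=\xi_w(t)$ with $0<t<\infty$. From $m(\omega(s))\le\xi_w(t)$ we get $t_w(\omega(s))\le t$, and so $\omega(s)\le w(t)$. Therefore
$$\dot\xi(s)\le f_i(\xi_w(t),w(t))=\dot\xi_w(t).$$
Thus $s\mapsto t_{\xi_w}(\xi(s))$ has derivative at most $1$ whenever $k_i(p)<\xi(s)<k_i(q)$.

If $\xi$ passes from a level $a$ to a level $b>a$, integrate over a subinterval on which it goes from $a$ to $b$ through values in $(a,b)$. The passage takes at least $t_{\xi_w}(b)-t_{\xi_w}(a)$, so $\xi$ obeys $\theta_{\xi_w}$. At the last stage, $\psi$ only relabels the levels in reverse order. ∎

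We also need a comparison in the other direction. A function $v$ *outruns* a rising ramp $w$ on an interval $J$ if, for all $c\in\mathbb R$ and all $t_1<t_2$ in $J$,
$$v(t_1)>w(t_1-c)\quad\Longrightarrow\quad v(t_2)\ge w(t_2-c).$$
For falling ramps, both inequalities in this implication are reversed.

**Lemma 3.3** Let $w$ be a rising ramp with range $[p,q]$. Suppose that the input $v$ of the open cascade outruns $w$ on $[s,s']$, and that $x_i(s)\le K_i(p)$ for all $i$. Then the output outruns $Tw$ on $[s,s']$.

*Proof.* Suppose that $x_1(t_1)>\xi_w(t_1-c)$. Since $x_1(s)\le k_1(p)\le\xi_w(s-c)$, comparison shows that $v>w(\cdot-c)$ somewhere in $[s,t_1]$. Hence $v\ge w(\cdot-c)$ on $[t_1,s']$, and comparison gives $x_1\ge\xi_w(\cdot-c)$ there. So $x_1$ outruns $\xi_w$. Repeat at each stage, and apply $\psi$. ∎

## 4 A Necessary and Sufficient Condition

**Definition 4.1** An interval $I=[\alpha,\beta]\subseteq\mathcal U_1$ is *expanding* if
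$$k(\beta)<\alpha<\beta<k(\alpha).$$
For such an interval, let $w_0$ be the rising step with range $I$. Obtain $w_{j+1}$ by clipping $Tw_j$ to $I$, that is, forming $\max\{\alpha,\min\{\beta,Tw_j\}\}$, and then translating so that the transition starts at time $0$. The durations $\ell_j(I)$ of the $w_j$ are the *rise times* of $I$. □

The range of $Tw_j$ contains $I$ in its interior. Hence each $w_j$ is a ramp with range $I$ and finite duration, rising for even $j$ and falling for odd $j$. Computing it involves only scalar equations without delays.

**Lemma 4.2** If (SG) fails, then some expanding interval has bounded rise times.

*Proof.* Let (SG) fail for the test signal $\omega$. By Lemma 3.2, for every ramp $w$,
$$\omega\text{ obeys }\theta_w\quad\Longrightarrow\quad\omega\text{ obeys }\theta_{Tw}.\tag{4}$$
Let $I=[\alpha,\beta]$ be the closure of the range of $\omega$, and let $w_0$ be the rising step with this range. Then $\omega$ obeys $\theta_{Tw_0}$. In particular $k(\beta)\le\alpha<\beta\le k(\alpha)$, which implies $\alpha<\bar u<\beta$.

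Choose $\omega^*\in H(\omega)$ with $\omega^*(0)=\alpha$. Since $\alpha$ is not steady, the constant $\alpha$ is not in $H(\omega)$. So $\omega^*(s)>\alpha$ for some $s<0$. Now $\omega^*$ obeys $\theta_{Tw_0}$, which forbids a descent to $k(\beta)$ in finite time. Hence $k(\beta)<\alpha$. The falling step gives $k(\alpha)>\beta$ in the same way, so $I$ is expanding.

The timetables of $Tw_j$ and $w_{j+1}$ agree on $I\times I$. By (4) and induction, $\omega$ obeys every $\theta_{w_j}$.

Choose $\alpha<a<b<\beta$ with $k(a)>\beta$ and $k(b)<\alpha$. By settling, there is an $S$ such that an input staying $\ge b$ for time $S$ gives $y\le\alpha$, and an input staying $\le a$ for time $S$ gives $y\ge\beta$. We claim that
$$\text{if } w_j \text{ passes between } a \text{ and } b \text{ in time at most } L,\text{ then } \ell_{j+1}\le L+S.\tag{5}$$
Indeed, for rising $w_j$ we have $Tw_j\ge k(a)>\beta$ until time $t_{w_j}(a)$, and $Tw_j\le\alpha$ at time $t_{w_j}(b)+S$. The falling case is symmetric.

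The signal $\omega$ passes between $a$ and $b$, in at least one direction, in some finite time $L$. So the hypothesis of (5) holds for all even $j$ or for all odd $j$. For these $j$ we get $\ell_{j+1}\le L+S$, and a second use of (5) gives $\ell_{j+2}\le L+2S$. ∎

**Lemma 4.3** Suppose that $I=[\alpha,\beta]$ is expanding and $\ell:=\sup_j\ell_j(I)<\infty$. For every sufficiently large total delay $\tau$, the solution with constant history $x_i\equiv K_i(\alpha)$ satisfies
$$\liminf_{t\to\infty}u_1(t)<\alpha<\beta<\limsup_{t\to\infty}u_1(t).$$

*Proof.* Stage $i$ remains at rest until time $\tau_1+\dots+\tau_{i-1}$. So (3) reduces the problem to the open cascade with input $v(t)=y(t-\tau)$ and the same constant history.

Choose $\alpha'\in(k(\beta),\alpha)$ and $\beta'\in(\beta,k(\alpha))$. By settling, there is an $S>0$ such that the following implications hold whenever the bound on $v$ has lasted for time at least $S$:
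$$\begin{aligned}v\ge\beta'&\ \Rightarrow\ x_i\ge K_i(\beta)\ \ \forall i,&\qquad v\ge\beta&\ \Rightarrow\ y\le\alpha',\\ v\le\alpha'&\ \Rightarrow\ x_i\le K_i(\alpha)\ \ \forall i,&\qquad v\le\alpha&\ \Rightarrow\ y\ge\beta'.\end{aligned}\tag{6}$$
Let $\tau\ge\ell+2S$. For even $j$, let $P_j(s)$ be the conjunction of:

(i) $x_i(s)\le K_i(\alpha)$ for all $i$;

(ii) $v$ outruns $w_j$ on $[s,s+\tau]$;

(iii) $v\ge\beta'$ on $[s+\ell+S,\,s+\tau]$.

For odd $j$, use $x_i(s)\ge K_i(\beta)$ in (i) and $v\le\alpha'$ in (iii). Since $v\equiv k(\alpha)>\beta'$ on $[0,\tau]$, the statement $P_0(0)$ holds. We show that $P_j(s)$ implies $P_{j+1}(s')$ for some $s'\in(s+\tau,s+2\tau)$. In view of (iii), this proves the lemma. By symmetry, take $j$ even.

By (i), $y(s)\ge k(\alpha)>\beta'$. By (iii) and (6), $y(s+\tau)\le\alpha'$. Let $t_*\in(s,s+\tau)$ be the first time after $s$ at which $y=\beta'$, and set $s':=t_*+\tau$. Since $y\ge\beta'$ on $[s,t_*]$, we have $v\ge\beta'$ on all of $[s+\ell+S,s']$. By (6), $x_i(s')\ge K_i(\beta)$, which is part (i) of $P_{j+1}(s')$.

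Since $w_j\le\beta$, the same lower bound on $v$ extends (ii) to $[s,s']$. By Lemma 3.3, $y$ outruns the falling ramp $\rho:=Tw_j$ on $[s,s']$. As $y(t_*)=\beta'<\rho(0)$, we get $y(t)\le\rho(t-t_*)$ on $[t_*,s']$. From time $\ell$ on we have $w_j=\beta$, so from time $\ell+S$ on we have $\rho\le\alpha'$. Thus $y\le\alpha'$ on $[t_*+\ell+S,s']$. Delaying by $\tau$ gives part (iii).

Finally, suppose that $y(t_1)<a:=w_{j+1}(t_1-c)$ for some $c$ and some $t_1\in[t_*,s']$. Let $\tilde\rho$ be the translate of $\rho$ with $\tilde\rho(t_1)=a$. Then $y\le\tilde\rho$ on $[t_1,s']$. Also $\tilde\rho\le w_{j+1}(\cdot-c)$ from time $t_1$ on, because both descend from $a$ along the profile $\rho$, and the clipped ramp can only wait at $\beta$ or stop at $\alpha$. So $y$ outruns $w_{j+1}$ on $[t_*,s']$. Delaying by $\tau$ gives part (ii). ∎

**Theorem 2** *For a loop satisfying (A1) and (A2), the following are equivalent:*

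*(a) The equilibrium is globally asymptotically stable for every choice of constant delays.*

*(b) There are choices of delays, with arbitrarily large sum, for which all solutions converge.*

*(c) Condition (SG) holds.*

*(d) For every expanding interval $I$, $\ \sup_j\ell_j(I)=\infty$.*

*If (d) fails for $I$, then for every sufficiently large total delay there is a solution whose input $u_1$ crosses all of $I$ infinitely often.*

*Proof.* Clearly (a) implies (b). Lemma 4.3 gives the last assertion and shows that (b) implies (d). Lemma 4.2 shows that (d) implies (c).

Assume (c) and fix the delays. By Theorem 1, the equilibrium is the only complete solution. All solutions converge to it, uniformly in their histories. Otherwise there would be solutions $x^j$ and times $t_j\to\infty$ with $x^j(t_j)$ bounded away from the equilibrium. As the state space is compact, a subsequence of $x^j(t_j+\cdot)$ would converge to a different complete solution. Uniform convergence and continuous dependence on the history give Lyapunov stability. ∎

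**Remark 4.4** If $I$ is expanding, the intervals $k^j(I)$ increase, and $k$ exchanges the endpoints of their union. So (d) is vacuous when $k$ has no orbit of period two, and the criterion of [1] is recovered for this class.

When an expanding interval exists, amplitude arguments cannot prove convergence. To see this, close the open cascade by the sample-and-hold rule $u_1(t)=y(jS)$ for $jS\le t<(j+1)S$. For large $S$ and $y(0)\ge\beta$, the samples are alternately $\ge\beta$ and $\le\alpha$. This rule is a bounded time-varying delay, and it does not increase asymptotic amplitude in any metric. □

**Remark 4.5** Suppose that the $f_i$ and $\psi$ are restrictions of globally defined $\mathcal C^1$ functions with $\partial f_i/\partial u>0$ and $\psi'<0$. For such loops, the theorem of Mallet-Paret and Sell [13] says that the omega-limit set of a bounded solution, if it contains no equilibrium, is a nonconstant periodic orbit. In Lemma 4.3, successive swings are at most $2\tau$ apart, so that theorem applies. Failure of (d) then gives a periodic orbit for every sufficiently large total delay. □

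## 5 Explicit Tests and Examples

Condition (d) involves an infinite iteration, but four step responses can be enough to establish it. Let $\mathcal U_1=[p,q]$, and choose $p<a<b<q$ with
$$k(a)<b,\qquad k(b)>a.\tag{7}$$
Write $y_{c\to c'}$ for the image under $T$ of the step from $c$ to $c'$. Taking infima over $t\ge0$, define
$$\begin{aligned}A_1&:=\inf\{t\mid y_{p\to a}(t)\le b\},&\qquad B_1&:=\inf\{t\mid y_{b\to q}(t)\le a\},\\A_2&:=\inf\{t\mid y_{q\to b}(t)\ge a\},&\qquad B_2&:=\inf\{t\mid y_{a\to p}(t)\ge b\}.\end{aligned}$$
The $A_i$ are times needed to enter $[a,b]$, and are finite by (7). The $B_i\in(0,\infty]$ are times needed to leave it.

**Corollary 5.1** Assume (A1), (A2) and (7). If $k$ has no orbit of period two in $[a,b]$ and
$$A_1+A_2<B_1+B_2,$$
then the equilibrium is globally asymptotically stable for all constant delays.

*Proof.* Let $I=[\alpha,\beta]$ be expanding. If $\alpha\ge a$, then $\beta<k(\alpha)<b$. If $\beta\le b$, then $\alpha>k(\beta)>a$. In either case $I$ lies in the $k$-invariant interval $[a,b]$, and Remark 4.4 produces an orbit of period two there. Hence $\alpha<a<b<\beta$.

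Let $L_j\le\ell_j(I)$ be the time that $w_j$ takes to pass between $a$ and $b$. Suppose that $w_j$ rises through these levels at times $t_a$ and $t_b$. It lies above the step from $p$ to $a$ made at time $t_a$, and below the step from $b$ to $q$ made at time $t_b$. By comparison,
$$y_{b\to q}(t-t_b)\le Tw_j(t)\le y_{p\to a}(t-t_a).$$
So $Tw_j$ reaches $b$ no later than $t_a+A_1$, and reaches $a$ no earlier than $t_b+B_1$. Thus $L_{j+1}\ge L_j+B_1-A_1$. For falling $w_j$, likewise $L_{j+1}\ge L_j+B_2-A_2$. Hence the $L_j$ are unbounded, and Theorem 2 applies. ∎

### 5.1 Linear Stages

Let all the intervals be $[-M,M]$, and take
$$f_i(x,u)=\lambda_i(u-x),\quad\lambda_i>0,\qquad\psi=-G,\tag{8}$$
where $G:[-M,M]\to[-M,M]$ is odd, Lipschitz and strictly increasing. Then $k=-G$, and the monotone small-gain theorem requires $G(x)<x$ on $(0,M]$.

**Theorem 3** *For the loop (8), with any $n$ and any rates $\lambda_i$:*

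1. *Suppose that for some $b\in(0,M)$ we have $G(x)<x$ on $(0,b]$ and $M+G(b)<2b$. Then the origin is globally asymptotically stable for all constant delays.*
2. *Suppose that $G(b)>2b$ for some $b>0$. Then there is a nonconvergent solution for every sufficiently large total delay.*

*Proof.* Let $\sigma$ be the response of $x_n$ to a unit step. It vanishes for $t\le0$ and increases strictly to $1$ on $[0,\infty)$.

For part 1, put $c:=G(b)<b$ and apply Corollary 5.1 to $[-c,c]$. On this interval $|k(x)|<|x|$ for $x\ne0$, so (7) holds and there is no orbit of period two. By linearity and symmetry,
$$\sigma(A_1)=\sigma(A_2)=\frac{M-b}{M-c}<\frac{b-c}{M-c}=\sigma(B_1)=\sigma(B_2).$$
Hence $A_1+A_2<B_1+B_2$.

For part 2, put $\beta:=G(b)>2b$. Since $G(\beta)>\beta$, the interval $[-\beta,\beta]$ is expanding. Let $\varepsilon:=(\beta-2b)/2$, define $A$ by $\sigma(A)=3/4$, and choose $L>A$ with $2\beta(1-\sigma(L-A))\le\varepsilon$.

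By symmetry, consider a rising $w_j$, and let $x$ be the response of $x_n$ to it. Then $\ell_{j+1}$ is the time that $x$ takes to go from $-b$ to $b$. Let $t>0$ be the time at which $x(t)=-b$. We have
$$x(\ell_j+A)\ge-\beta+2\beta\sigma(A)=\beta/2>b,$$
and therefore
$$\ell_{j+1}\le\ell_j+A-t.\tag{9}$$

We claim that $\ell_{j+1}\le\ell_j$ whenever $\ell_j\ge L$. If $t\ge A$, this follows from (9). Otherwise put $c:=w_j(A)$. Since $w_j\le c$ up to time $A$,
$$-b=x(t)\le-\beta+(\beta+c)\sigma(t),\qquad\text{so}\qquad\sigma(t)\ge\frac{\beta-b}{\beta+c}.$$
Also $w_j\ge c$ from time $A$ on, and $w_j=\beta$ from time $\ell_j$ on. Therefore
$$\begin{aligned}x(\ell_j+t)&\ge-\beta+(\beta+c)\,\sigma(\ell_j+t-A)+(\beta-c)\,\sigma(t)\\&\ge c-\varepsilon+\frac{(\beta-c)(\beta-b)}{\beta+c}\\&=b-\varepsilon+\frac{\beta(\beta-2b)+c^2}{\beta+c}\ \ge\ b.\end{aligned}$$
This proves the claim. Together with (9) and $\ell_0=0$, it gives $\ell_j\le L+A$ for all $j$. Theorem 2 completes the proof. ∎

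As an illustration, take
$$G(x)=M\operatorname{sgn}(x)\frac{|x|^m}{1+|x|^m},\qquad m>1.$$
The linearized loop has gain zero. The monotone small-gain theorem applies for $M\le1$, and fails for each $M>1$ once $m$ is large. Theorem 3 locates the true threshold.

- If $1<M<2$, fix $b\in(M/2,1)$. Since $G(x)\le Mx^m$ for $x\ge0$, part 1 applies for all large $m$.
- If $M>2$, fix $b\in(1,M/2)$. Since $G(b)\to M$ as $m\to\infty$, part 2 applies for all large $m$.

Thus, in the limit $m\to\infty$, *the threshold for global stability at all delays is $M=2$, whereas the monotone small-gain theorem stops at $M=1$.*

For a numerical instance, take $M=1.5$, $m=15$ and $b=0.85$. Then $Mb^{14}<0.16$ and $M+G(b)<1.64<2b$, so the loop is globally asymptotically stable for all constant delays. On the other hand, $G$ maps $[1.25,1.5]$ into itself, with $G'(x)\le22.5\,x^{-16}<1$ there. So $k$ has an exponentially attracting orbit of period two. This answers the question of [2] in the negative. By Remark 4.4, it also shows that (SG) is strictly weaker than the hypotheses in Remark 2.3.

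### 5.2 Large Static Gains

The factor two comes from the linear kinetics in (8). In general there is no such bound. Let $p<0<q$, and let $\psi:[p,q]\to[p,q]$ be Lipschitz and strictly decreasing, with $\psi(0)=0$. Assume only that $|\psi(\psi(x))|<|x|$ for small $x\ne0$. Take the single stage
$$f(x,u)=F(u^+-x^+)-F(u^--x^-),\qquad F(z)=\begin{cases}\varepsilon z,&z\ge0,\\z,&z<0,\end{cases}$$
where $z^\pm:=\max\{\pm z,0\}$ and $\varepsilon>0$. Then (A1) and (A2) hold, and $k=\psi$. When $x$ and $u$ have the same sign, $x$ relaxes to $u$ at rate $\varepsilon$ if it is moving away from $0$, and at rate $1$ otherwise.

Choose $b>0$ small and $a$ slightly below $\psi(b)$. Then (7) holds, and $[a,b]$ contains no orbit of period two. The times $A_1,A_2$ do not depend on $\varepsilon$, while each of $B_1,B_2$ is infinite or a positive multiple of $1/\varepsilon$. By Corollary 5.1, for small $\varepsilon$ the loop is globally asymptotically stable for all constant delays. This holds however strongly $\psi$ expands intervals away from its fixed point.
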